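# Multiplicative Bounds for the Partition Function of Metric Labeling in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Rounding procedures and move-making algorithms minimize the energy of a metric labeling problem up to a multiplicative bound: the unary potentials are respected exactly, and the edge weights are inflated by a factor $B$. We show that the partition function admits the same guarantee. For any metric, any graph and any potentials, a randomized reduction turns an energy minimization algorithm whose bound $B$ holds against every labeling into a partition function estimator with bound $(1+\epsilon)B$. There is no error term that grows with the size of the model. For fixed $\epsilon>0$, the reduction takes quasi-polynomial time in the numbers of variables and labels. The bound is optimal for such running times, up to the factor $1+\epsilon$. The result extends to semi-metrics, at a cost that depends on their distortion from a metric. The proof rests on a structure theorem: any distribution over labelings can be replaced by one that is sampled in polylogarithmically many parallel stages, with the same marginals, no less entropy and nearly the same pairwise energy. For bounded potentials, we also turn every parallel rounding procedure into a sampler with a matching guarantee on its Kullback-Leibler divergence.

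## 1 Introduction

A Markov random field (MRF) gives each labeling of its variables a probability that decays exponentially with its energy. Two computational problems come with the model. The first is to find the minimum energy. The second is to compute the normalizing constant, or partition function, which is needed to evaluate likelihoods and to reason about uncertainty.

In metric labeling, the unary potentials are unrestricted and each edge pays its weight times the distance between two labels. The first problem is well understood here. Rounding the linear programming (LP) relaxation loses a factor of $2$ for the uniform metric [14], $2+\sqrt2$ for truncated linear metrics [3], and $O(\log h)$ for any metric on $h$ labels [3, 6, 14]. Kumar [15] relates these rounding procedures to move-making algorithms such as expansion [2], and asks which other problems can benefit from the connection. A notable feature of these guarantees is that the loss falls on the edge weights alone.

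Much less is known about the second problem. With two labels, it has a fully polynomial approximation scheme if all unary potentials favor the same label [13]. Otherwise it is as hard to approximate as #BIS, the number of independent sets in a bipartite graph [7]. Liu and Yin [16] approximate Boolean log-supermodular partition functions in time $\exp(\widetilde O(n^{1/3}))$ on $n$ variables, but metric labeling is not log-supermodular in general. Variational guarantees [12, 18] have an error in the log-partition function that grows with the size of the model and the strength of its interactions. Classical reductions to energy minimization either add parity constraints [5], which destroy the metric structure, or perturb the unary potentials [8, 9], which gives bounds that can be loose.

We prove that multiplicative bounds carry over from the first problem to the second. Given an energy minimization algorithm with bound $B$, we compute, to any desired relative error, the partition function of the same MRF with its edge weights scaled by some number in $[1,(1+\epsilon)B]$. Apart from the cost of arithmetic, the running time for metrics does not depend on the temperature, the degrees, the range of the weights or the aspect ratio of the metric. It is quasi-polynomial; we do not obtain polynomial time.

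The main new ingredient is the structure theorem of section 3. The idea that revealing random variables decorrelates the remaining ones comes from correlation rounding [17, 18] and parallel sampling [1]. By itself it gives additive errors, since one wrongly sampled variable may cut many heavy edges. We obtain a multiplicative error by ordering the variables according to their connectivity, and by resampling an entire isolating cut [4] whenever a variable is wrong. The other ingredients are known: the representation of entropy by sequential Gumbel perturbations [8], the use of perturbed copies of variables [9], and sampled scenario trees from stochastic programming [19]. All proofs are in the appendices.

## 2 Preliminaries

**Metric Labeling.** We are given a graph $\mathbf G=(\mathbf X,\mathbf E)$ on $n\ge2$ variables, positive edge weights $w_{ab}$, a set $\mathbf L$ of $h\ge2$ labels, and real unary potentials $\theta_a$. The distance function $d$ is a semi-metric: it is symmetric, non-negative, and zero exactly on equal labels. Its *distortion* $\kappa$ is the least number such that $d_0\le d\le\kappa d_0$ for some metric $d_0$. Thus $\kappa=1$ for every metric. The energy of $\mathbf x\in\mathbf L^n$ is $Q=U+P$, where

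$$U(\mathbf x)=\sum_a\theta_a(x_a),\qquad P(\mathbf x)=\sum_{(a,b)\in\mathbf E}w_{ab}\,d(x_a,x_b).$$

We assume that $\mathbf G$ is connected, since components can be treated separately.

**Free Energy.** Let $H$ denote Shannon entropy, with natural logarithms. For $\beta\ge0$ define

$$\Phi(\beta)=-\log\sum_{\mathbf x}e^{-U(\mathbf x)-\beta P(\mathbf x)}=\min_\mu\ \mathbb E_\mu[U+\beta P]-H(\mu).$$

The minimum is over distributions on labelings and is attained by the Gibbs distribution. The partition function is $e^{-\Phi(1)}$. The function $\Phi$ is continuous and non-decreasing.

**Multiplicative Bound.** An *energy estimator* for $d$ has bound $B$ if, on every instance with distance function $d$, it returns a number $v$ such that

$$\min_{\math bf x}(U+P)\le v\le\min_{\mathbf x}(U+BP).\tag{1}$$

A *free energy estimator* has bound $B$ if, given $\delta>0$, it returns with probability at least $0.9$ a number $\hat\Phi$ such that

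$$\Phi(1)-\delta\le\hat\Phi\le\Phi(B)+\delta.\tag{2}$$

Condition (1) compares against every labeling, whereas the definition in [15] compares against an optimal one. The upper bounds in [15] for complete and interval moves do not use that optimality, so the energies returned by those algorithms satisfy (1).

**Parallel Rounding.** Let $\Delta$ be the set of distributions on $\mathbf L$. For $\mathbf y,\mathbf y'\in\Delta$, let $\bar d(\mathbf y,\mathbf y')$ be the minimum expected distance over their couplings. The LP relaxation minimizes $\sum_a\langle\theta_a,\mathbf y_a\rangle+\sum w_{ab}\bar d(\mathbf y_a,\mathbf y_b)$. A *parallel rounding procedure* with factor $F$ is a random map $\rho:\Delta\to\mathbf L$ such that $\rho(\mathbf y)$ has law $\mathbf y$ and

$$\mathbb E\,d(\rho(\mathbf y),\rho(\mathbf y'))\le F\,\bar d(\mathbf y,\mathbf y').$$

Complete, interval and hierarchical rounding [3, 14, 15] have this form. Whenever such a map exists, the value of the LP with weights $Fw_{ab}$ is a polynomial-time energy estimator with bound $F$.

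**Connectivity.** For $\mathbf A\subseteq\mathbf X$, let $w(\partial\mathbf A)$ be the weight of the edges leaving $\mathbf A$. Define

$$\lambda(a,\mathbf R)=\min\{w(\partial\mathbf A):a\in\mathbf A,\ \mathbf A\cap\mathbf R=\emptyset\},$$

with value $\infty$ if $a\in\mathbf R$. This is a minimum $st$-cut problem. The value is non-decreasing in $\mathbf R$. Intersecting the optimal sets shows that

$$\lambda(a,\mathbf R)\le\sum_{b\in\mathbf R}\lambda(a,\{b\}).\tag{3}$$

## 3 Isolating Cuts and Staged Labelings

Parallel rounding uses the same randomness for all variables, which keeps neighbors together but can destroy entropy. Independent sampling has the opposite properties. We begin by showing that a few adaptive stages of independent sampling can retain both the pairwise energy and the entropy of any distribution.

A *schedule* is an ordered partition $\mathbf S_1,\dots,\mathbf S_K$ of $\mathbf X$ into stages. A random labeling $\mathbf z$ is *staged* if there are finite $\sigma$-fields $\mathcal F_0\subseteq\dots\subseteq\mathcal F_K$ such that the labels in $\mathbf S_k$ are $\mathcal F_k$-measurable and are independent given $\mathcal F_{k-1}$. Its *staged entropy* is

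$$\sum_k\sum_{a\in\mathbf S_k}H(z_a\mid\mathcal F_{k-1}).$$

By the chain rule, this is at most $H(\mathbf z)$.

Two tightly connected variables should not share a stage unless earlier variables already constrain them. We therefore first split $\mathbf X$ into *phases* $\mathbf C_0,\dots,\mathbf C_J$, where $\mathbf C_0$ is a single variable. For each later phase $\mathbf C$, with $\mathbf R$ the union of the phases before it, we require

$$\lambda(a,\mathbf R\cup\mathbf C\setminus\{a\})\le2\lambda(a,\mathbf R)\quad\text{for all }a\in\mathbf C.\tag{4}$$

Lemma 1 finds such phases with $J=O(\log^2n)$ for arbitrary weights. Algorithm 1 then subdivides each phase at random.

---
**Algorithm 1** *The random schedule.*

**input** The weighted graph, $h$, $\kappa$, and $\epsilon,\zeta\in(0,1)$.

1. Compute the phases of lemma 1. The first stage is $\mathbf C_0$.
2. Set $m=\lceil\log_2n\rceil$, $\Lambda=8\log\big(39J\kappa n^2\sqrt h\,(8n^2)^J/\zeta\big)$ and $t=\lceil(40\kappa mJ/\epsilon)^2\Lambda\rceil$.
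3. Independently give every other variable a *height* $\xi_a\in\{0,\dots,m\}$ with $\Pr(\xi_a\ge i)=2^{-i}$, and a uniform *slot* in $\{1,\dots,t\}$.
4. Group variables with equal phase, height and slot into a stage. Order the non-empty stages by phase, then by decreasing height, then by slot.
---

**Theorem 1.** *The schedule of Algorithm 1 has $K=O(\kappa^2\epsilon^{-2}\log^{12}(nh\kappa/\zeta))$ stages. Let $d$ have distortion at most $\kappa$, and let $\mu$ be any distribution on labelings. For each outcome of the schedule there is a staged labeling $\mathbf z$ that has the single-variable marginals of $\mu$ and staged entropy at least $H(\mu)$. Averaged over the schedule, it satisfies*

$$\mathbb E\,P(\mathbf z)\le(1+\epsilon)\,\mathbb E_\mu P+\zeta\max_{\mathbf x\in\operatorname{supp}\mu}P(\mathbf x).$$

The schedule is computed in polynomial time without knowledge of $\mu$ or $d$. Since $K$ is polylogarithmic in $1/\zeta$, we will be able to absorb the last term into the first.

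## 4 Staged Lifts and Partition Functions

We now express the search for a good staged labeling as a metric labeling problem. Staging will be enforced by sharing variables between copies of the MRF, and entropy will be expressed by unary potentials. An estimator satisfying (1) loses nothing on either.

Fix vectors $\gamma_1,\dots,\gamma_M\in\mathbb R^{\mathbf L}$ with independent standard Gumbel entries, shifted to have mean zero. A *table* is a map $\tau:\{1,\dots,M\}\to\mathbf L$. Let $\mathbf p_\tau$ be the law of a uniformly chosen entry, and define the *reward*

$$\Gamma(\tau)=\frac1M\sum_j\gamma_j(\tau(j)).$$

The best reward for a given $\mathbf p_\tau$ is close to $H(\mathbf p_\tau)$ (lemma 5).

Given a schedule, the *staged lift* is built on a complete $N$-ary tree of depth $K$.

- A node at depth $k-1$ holds $M$ copies of each variable of $\mathbf S_k$. The $j$-th copy has unary potential $-\gamma_j/(MN^{k-1})$.
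- Each child of this node selects one copy of each variable of $\mathbf S_k$, uniformly and independently.
- The path to a leaf thus selects one copy of every variable. We add the original potentials on these copies, multiplied by $N^{-K}$.

The lift has the same labels and the same distance function as the original problem. Let $\hat Q_\beta$ be its minimum energy when its edge weights are multiplied by $\beta$.

---
**Algorithm 2** *The free energy estimator.*

**input** An instance, an energy estimator, and $\epsilon,\delta\in(0,1)$.

1. Set $\eta=\delta/(100n)$, $\zeta=\epsilon\eta/(2n^4h^2)$ and $r=\lceil5nh/\eta\rceil$. Choose $M,N=\operatorname{poly}(n,h,1/\eta)$ as in lemmas 5 and 6. Draw $\gamma_1,\dots,\gamma_M$.
2. Repeat $r$ times: run Algorithm 1 with parameters $\epsilon/2$ and $\zeta$, draw a staged lift, and apply the energy estimator to it.
3. Return the smallest of the $r$ values.
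---

**Theorem 2.** *Let $d$ have distortion $\kappa$. Given an energy estimator for $d$ with bound $B$, Algorithm 2 is a free energy estimator with bound $(1+\epsilon)B$. It makes $\operatorname{poly}(n,h,1/\delta)$ calls to the energy estimator. The size of each call and the number of other operations are at most*

$$\exp\!\Big(O\big(\kappa^2\epsilon^{-2}\log^{13}\tfrac{nh\kappa}{\epsilon\delta}\big)\Big).$$

Combining the theorem with the guarantees of [3, 6, 11, 14] gives the following.

**Corollary 1.** *For fixed $\epsilon>0$, randomized quasi-polynomial time suffices to estimate the free energy with bound (i) $1+\epsilon$ for the linear metric, which includes the ferromagnetic Ising model with arbitrary fields; (ii) $2+\epsilon$ for the uniform metric; (iii) $2+\sqrt2+\epsilon$ for truncated linear metrics; and (iv) $O(\log h)$ for arbitrary metrics. The label set and the metric may be part of the input.*

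In case (i), each call is a single minimum $st$-cut. The next corollary shows that the reduction gives up nothing beyond the factor $1+\epsilon$.

**Corollary 2.** *For every fixed rational semi-metric, the infimum of the bounds achievable in randomized quasi-polynomial time is the same for energy estimators and for free energy estimators.*

## 5 Staged Rounding and Sampling

Algorithm 2 returns a number. If the energy estimator is the LP relaxation, we can also sample from a distribution that achieves the bound. Algorithm 3 builds a random fractional solution stage by stage, and rounds it once at the end.

---
**Algorithm 3** *The staged rounding procedure.*

**input** An instance, and a parallel rounding procedure $\rho$ with factor $F$.

1. Draw $\gamma_1,\dots,\gamma_M$ and one schedule as in Algorithm 2, with $\eta$ and $N$ as in Appendix C.
2. For $k=1,\dots,K$:
   - Draw a staged lift for $\mathbf S_k,\dots,\mathbf S_K$, with each earlier variable fixed to its fractional label $\mathbf y_a$.
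   - Solve its LP relaxation with the edge weights multiplied by $F$.
   - Independently for each $a\in\mathbf S_k$, let $\mathbf y_a$ be the fractional label of a uniformly chosen copy of $a$ at the root.
3. Draw $\rho$ and return $x_a=\rho(\mathbf y_a)$ for all $a$.
---

**Theorem 3.** *Let $d$ have distortion $\kappa$, and let all unary and pairwise potentials be at most $W\ge1$ in absolute value. The output law $\nu$ of Algorithm 3 satisfies*

$$\mathbb E_\nu Q-H(\nu)\le\Phi((1+\epsilon)F)+\delta.$$

*Equivalently, its Kullback-Leibler divergence from the Gibbs distribution is at most $\Phi((1+\epsilon)F)-\Phi(1)+\delta$. Apart from one call to the rounding procedure, the running time is $\exp(O(\kappa^2\epsilon^{-2}\log^{13}(nh\kappa FW/(\epsilon\delta))))$.*

## 6 Discussion

For every metric, the multiplicative bounds of energy minimization extend to the partition function, at the price of a factor $1+\epsilon$ and quasi-polynomial time. The reduction leaves the distance function unchanged, so future improvements to rounding procedures or move-making algorithms that satisfy (1) transfer automatically.

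The exponents are large, and the algorithms are not practical as stated. Can polynomial time be achieved for fixed $\epsilon$? A running time that is also polynomial in $1/\epsilon$ would give a fully polynomial approximation scheme for #BIS, by corollary 1(i) and [7]. It would also be interesting to obtain the sampler of section 5 from move-making algorithms alone.

## References

[1] N. Anari, R. Gao, and A. Rubinstein. Parallel sampling via counting. In *STOC*, 2024.

[2] Y. Boykov, O. Veksler, and R. Zabih. Fast approximate energy minimization via graph cuts. *PAMI*, 2001.

[3] C. Chekuri, S. Khanna, J. Naor, and L. Zosin. A linear programming formulation and approximation algorithms for the metric labeling problem. *SIAM J. Discrete Math.*, 2005.

[4] E. Dahlhaus, D. Johnson, C. Papadimitriou, P. Seymour, and M. Yannakakis. The complexity of multiterminal cuts. *SIAM J. Comput.*, 1994.

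[5] S. Ermon, C. Gomes, A. Sabharwal, and B. Selman. Taming the curse of dimensionality: Discrete integration by hashing and optimization. In *ICML*, 2013.

[6] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *JCSS*, 2004.

[7] L. Goldberg and M. Jerrum. The complexity of ferromagnetic Ising with local fields. *Combin. Probab. Comput.*, 2007.

[8] T. Hazan and T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. In *ICML*, 2012.

[9] T. Hazan, S. Maji, and T. Jaakkola. On sampling from the Gibbs distribution with random maximum a-posteriori perturbations. In *NIPS*, 2013.

[10] M. Imase and B. Waxman. Dynamic Steiner tree problem. *SIAM J. Discrete Math.*, 1991.

[11] H. Ishikawa. Exact optimization for Markov random fields with convex priors. *PAMI*, 2003.

[12] V. Jain, F. Koehler, and E. Mossel. The mean-field approximation: Information inequalities, algorithms, and complexity. In *COLT*, 2018.

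[13] M. Jerrum and A. Sinclair. Polynomial-time approximation algorithms for the Ising model. *SIAM J. Comput.*, 1993.

[14] J. Kleinberg and E. Tardos. Approximation algorithms for classification problems with pairwise relationships. *JACM*, 2002.

[15] M. P. Kumar. Rounding-based moves for metric labeling. In *NIPS*, 2014.

[16] J. Liu and Y. Yin. Approximating #BIS in $\exp(\widetilde O(n^{1/3}))$ time. arXiv:2611.06657, 2026.

[17] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

[18] A. Risteski. How to calculate partition functions using convex programming hierarchies. In *COLT*, 2016.

[19] C. Swamy and D. Shmoys. Sampling-based approximation algorithms for multistage stochastic optimization. *SIAM J. Comput.*, 2012.

## Appendix A: Proof of Theorem 1

We first construct the phases. Recall that $m=\lceil\log_2n\rceil$.

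**Lemma 1.** *Phases satisfying (4), with $J\le(m+1)\log_{3/2}n$, can be computed in polynomial time.*

*Proof.* Let $\mathbf V_0=\mathbf X$. While $|\mathbf V_i|\ge2$, let each $a\in\mathbf V_i$ choose a partner $b\in\mathbf V_i\setminus\{a\}$ that maximizes $\lambda(a,\{b\})$. The graph of these choices has out-degree one, so it is 3-colorable. Remove its largest color class to obtain $\mathbf V_{i+1}$. The partner of each removed variable $a$ survives, so (3) gives

$$\lambda(a,\mathbf V_i\setminus\{a\})\le n\,\lambda(a,\mathbf V_{i+1}).\tag{5}$$

After at most $\log_{3/2}n$ steps one variable remains, and it forms $\mathbf C_0$. It suffices to grow $\mathbf R=\mathbf V_{i+1}$ into $\mathbf V_i$ using at most $m+1$ phases.

To form one phase, split $\mathbf V_i\setminus\mathbf R$ into the classes $\mathbf W_j=\{a:2^j\le\lambda(a,\mathbf R)<2^{j+1}\}$. Start with $\mathbf C=\emptyset$ and visit the non-empty classes in increasing order. At class $j$, add to $\mathbf C$ an inclusion-minimal subset of $\mathbf W_j$ such that afterwards

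$$\lambda(a,\mathbf R\cup\mathbf C)\ge2^{j+1}\quad\text{for all }a\in\mathbf W_j.$$

The whole class has this property, so greedy deletion finds such a subset.

Suppose $b$ is added at class $j$. By minimality, some set $\mathbf A$ with $w(\partial\mathbf A)<2^{j+1}$ meets $\mathbf W_j$ and avoids the current $\mathbf R\cup\mathbf C\setminus\{b\}$. The displayed property forces $b\in\mathbf A$. Every $u\in\mathbf A$ has $\lambda(u,\mathbf R)<2^{j+1}$, so $\mathbf A$ avoids all later classes too. Since $2^{j+1}\le2\lambda(b,\mathbf R)$, the final $\mathbf C$ satisfies (4).

Replace $\mathbf R$ by $\mathbf R\cup\mathbf C$ and repeat. For each remaining variable, $\lfloor\log_2\lambda(a,\mathbf R)\rfloor$ has increased. By (5), this can happen at most $m$ times. $\square$

Fix a phase $\mathbf C$ and its set $\mathbf R$. For $a\in\mathbf C$, let $\lambda_a=\lambda(a,\mathbf R\cup\mathbf C\setminus\{a\})$, and let the *cluster* $\mathbf A_a$ be an inclusion-minimal set attaining this value.

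The clusters are disjoint. Indeed, cut functions satisfy

$$w(\partial(\mathbf A_a\setminus\mathbf A_b))+w(\partial(\mathbf A_b\setminus\mathbf A_a))\le\lambda_a+\lambda_b.$$

Both differences are feasible for their respective cut problems, hence optimal, and minimality applies.

For $u\in\mathbf A_a$, let $w_u$ be the weight of the edges from $u$ to the complement of $\mathbf A_a$. Then $\sum_{u\in\mathbf A_a}w_u=\lambda_a$. Part (ii) of the next lemma is a ball-packing argument of the kind used for online Steiner trees [10].

**Lemma 2.** *Let $D$ be a pseudometric on $\mathbf X$ and let $P_D=\sum_{(u,v)\in\mathbf E}w_{uv}D(u,v)$.*

1. $\sum_{a\in\mathbf C}\sum_{u\in\mathbf A_a}w_uD(u,a)\le P_D$.
2. *For every $\mathbf N\subseteq\mathbf C$, we have $\sum_{a\in\mathbf N}\lambda_aD(a,\mathbf R\cup\mathbf N\setminus\{a\})\le4P_D$.*
3. *For each $a\in\mathbf C$ there is $a^\circ\in\mathbf R$, independent of $D$, with $\sum_{u\in\mathbf A_a}w_uD(u,a^\circ)\le3nP_D$.*

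*Proof.* (i) For $s\ge0$, the set $\mathbf T_s=\{u\in\mathbf A_a:D(u,a)\le s\}$ is feasible, so $w(\partial\mathbf T_s)\ge w(\partial\mathbf A_a)$. Hence $\sum_{u\in\mathbf A_a\setminus\mathbf T_s}w_u$ is at most the weight between $\mathbf T_s$ and $\mathbf A_a\setminus\mathbf T_s$. Integrating over $s$ bounds the inner sum by the contribution to $P_D$ of the edges inside $\mathbf A_a$.

(ii) Let $s_a=\frac12D(a,\mathbf R\cup\mathbf N\setminus\{a\})$ and $f_a(u)=(s_a-D(u,a))_+$. Since $s_a+s_b\le D(a,b)$, these functions have disjoint supports, and the triangle inequality gives $\sum_a|f_a(u)-f_a(v)|\le D(u,v)$. For $0\le s<s_a$, the set $\{f_a>s\}$ contains $a$ and avoids $\mathbf R$. By (4), its boundary has weight at least $\lambda_a/2$. Thus $\sum w_{uv}|f_a(u)-f_a(v)|\ge s_a\lambda_a/2$. Sum over $a$.

(iii) By (3) and (4), some $a^\circ\in\mathbf R$ has $\lambda_a\le2n\lambda(a,\{a^\circ\})$. Integrating over balls around $a$ gives $\lambda(a,\{a^\circ\})D(a,a^\circ)\le P_D$. Together with (i), the sum is at most $(2n+1)P_D$. $\square$

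The next lemma shows that the posterior probability of the true label rarely makes many large upward jumps.

**Lemma 3.** *Let $x$ be a random label, let $\mathcal G_0\subseteq\dots\subseteq\mathcal G_q$ be finite $\sigma$-fields with $\mathcal G_0$ trivial, and let $\pi_i(l)=\Pr(x=l\mid\mathcal G_i)$. Set $r_i=\pi_{i-1}(x)/\pi_i(x)$. Then*

$$\Pr\Big(\sum_i(1-r_i)_+^2>\Lambda\Big)\le\sqrt h\,e^{-\Lambda/8}.$$

*Proof.* For $r>0$ we have $\sqrt r\,e^{(1-r)_+^2/8}\le(1+r)/2$. This is clear for $r\ge1$. For $r<1$,

$$\log\frac{1+r}{2\sqrt r}=-\frac12\log\Big(1-\Big(\frac{1-r}{1+r}\Big)^2\Big)\ge\frac{(1-r)^2}8.$$

Bayes' rule gives $\mathbb E[r_i\mid\mathcal G_{i-1},x=l]\le1$, so $\mathbb E[\prod_i(1+r_i)/2\mid x=l]\le1$. Also $\prod_ir_i\ge\pi_0(x)$. Therefore

$$\mathbb E\,e^{\sum_i(1-r_i)_+^2/8}\le\sum_l\sqrt{\pi_0(l)}\le\sqrt h,$$

and Markov's inequality completes the proof. $\square$

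We now process one phase. Write $P_0$ for the pairwise energy under the metric $d_0$, so that $P_0\le P$.

**Lemma 4.** *Let $\mathbf x$ be a random labeling that is deterministic on $\mathbf R$ and always satisfies $P_0(\mathbf x)\le T$. For each choice of heights and slots in $\mathbf C$, there is a labeling $\tilde{\mathbf x}$, coupled to $\mathbf x$, with the following properties. Write $Y=(\mathbf x_{\mathbf C},\tilde{\mathbf x}_{\mathbf C})$.*

1. *It agrees with $\mathbf x$ on $\mathbf R$, has the same single-variable marginals, and always satisfies $P_0(\tilde{\mathbf x})\le8n^2T$.*
2. *Given the pairs $(x_b,\tilde x_b)$ from earlier stages of $\mathbf C$, the labels $\tilde x_a$ in a stage are independent. Their conditional laws $\mathbf p_a$ satisfy $\sum_{a\in\mathbf C}\mathbb EH(\mathbf p_a)+H(\tilde{\mathbf x}\mid Y)\ge H(\mathbf x)$.*
3. *Averaged over heights and slots drawn independently of $\mathbf x$,*
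$$\mathbb EP(\tilde{\mathbf x})\le\big(1+20\kappa m\sqrt{\Lambda/t}\big)\,\mathbb EP(\mathbf x)+13\kappa n^2\sqrt h\,e^{-\Lambda/8}\,T.$$

*Proof.* **Construction.** Order $\mathbf C$ by stage, breaking ties by a fixed order of the variables. Let $O_a$ consist of the labels $x_b$ in earlier stages of $\mathbf C$. Let $O_a^+$ consist of the labels $x_b$ of all predecessors of $a$. Let $\mathbf p_a$ and $\mathbf q_a$ be the laws of $x_a$ given $O_a$ and $O_a^+$ respectively.

Given $\mathbf x$, independently *reject* each $a$ with probability $(1-p_a(x_a)/q_a(x_a))_+$. If $a$ is rejected, draw $c_a$ with probabilities proportional to $(\mathbf p_a-\mathbf q_a)_+$. Otherwise let $c_a=x_a$. This is the usual maximal coupling. The indicator $I_a$ of rejection equals that of $c_a\ne x_a$.

Given all preceding pairs $(x_b,c_b)$, the label $c_a$ has law $\mathbf p_a$. Since $\mathbf p_a$ depends only on earlier stages, the labels $c_a$ in one stage are conditionally independent.

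Both $x_a$ and $c_a$ have law $\mathbf p_a$ given $O_a$, and they agree when $I_a=0$. Hence

$$\Pr(I_a=1,\,x_a=l\mid O_a)=\Pr(I_a=1,\,c_a=l\mid O_a).\tag{6}$$

Let $\sigma_{a,l}$ be the law of $\mathbf x_{\mathbf A_a}$ given $O_a$, $I_a=1$ and $x_a=l$. To obtain $\tilde{\mathbf x}$, independently replace the labels on the cluster of each rejected $a$ by a sample from $\sigma_{a,c_a}$. Then $\tilde x_a=c_a$. By (6),

$$(O_a,I_a,\tilde{\mathbf x}_{\mathbf A_a})\ \text{ and }\ (O_a,I_a,\mathbf x_{\mathbf A_a})\ \text{ have the same law.}\tag{7}$$

**Property (i).** The clusters avoid $\mathbf R$, and (7) preserves the marginals. Define the displacement

$$Z_a=\sum_{u\in\mathbf A_a}w_u\,d_0(x_u,\tilde x_u).$$

Both $\mathbf x_{\mathbf A_a}$ and $\tilde{\mathbf x}_{\mathbf A_a}$ are restrictions of labelings in the support of $\mathbf x$, and all such labelings agree at $a^\circ$. Applying lemma 2(iii) to the pseudometric induced by each of them gives $Z_a\le6nT$. The edges inside clusters contribute at most $nT$ to $P_0(\tilde{\mathbf x})$. The other edges contribute at most $T+\sum_aZ_a$. The total is at most $8n^2T$.

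**Property (ii).** The chain rule gives $\sum_a\mathbb EH(\mathbf p_a)\ge H(\mathbf x_{\mathbf C})$. The labels $c_a$ depend on $\mathbf x$ only through $\mathbf x_{\mathbf C}$, so $H(\mathbf x\mid Y)=H(\mathbf x\mid\mathbf x_{\mathbf C})$. It remains to show that $H(\tilde{\mathbf x}\mid Y)\ge H(\mathbf x\mid Y)$.

Given $Y=y$, the rejected set is fixed, and the new clusters are independent of each other and of the retained labels. Subadditivity of entropy for $\mathbf x$ gives

$$H(\tilde{\mathbf x}\mid Y=y)-H(\mathbf x\mid Y=y)\ge\sum_aI_a\big(H(\sigma_{a,c_a})-H(\mathbf x_{\mathbf A_a}\mid Y=y)\big).$$

The triple $(O_a,I_a,x_a)$ is a function of $Y$. Concavity of entropy and (6) therefore give

$$\mathbb E_y\big[I_aH(\mathbf x_{\mathbf A_a}\mid Y=y)\big]\le\mathbb E\big[I_aH(\sigma_{a,x_a})\big]=\mathbb E\big[I_aH(\sigma_{a,c_a})\big].$$

This proves the claim.

**Property (iii).** By (7), the expected cost of an edge inside a cluster is unchanged. Any other edge $(u,v)$ changes only if it leaves a rejected cluster. Its new cost is then at most

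$$\kappa w_{uv}\big(d_0(x_u,x_v)+d_0(x_u,\tilde x_u)+d_0(x_v,\tilde x_v)\big).$$

Let $\Psi_a=\sum_{(u,v)\in\partial\mathbf A_a}w_{uv}d_0(x_u,x_v)$. The expected increase in $P$ is at most $\kappa\sum_a\mathbb E[I_a(\Psi_a+Z_a)]$.

Define the pseudometric $D(u,v)=\mathbb E\,d_0(x_u,x_v)$, so that $P_D\le\mathbb EP(\mathbf x)$. Let $g(a)$ be a $D$-nearest variable to $a$ in $\mathbf R\cup\{b\in\mathbf C:\xi_b>\xi_a\}$. Its label $x_{g(a)}$ is a function of $O_a$. Set

$$\Theta_a=\min\Big\{6nT,\ \sum_{u\in\mathbf A_a}w_u\,d_0(x_u,x_{g(a)})\Big\},$$

and define $\tilde\Theta_a$ in the same way with $\tilde x_u$ in place of $x_u$. Then $Z_a\le\Theta_a+\tilde\Theta_a$, and (7) gives $\mathbb E[I_a\tilde\Theta_a]=\mathbb E[I_a\Theta_a]$. Consequently,

$$\mathbb EP(\tilde{\mathbf x})-\mathbb EP(\mathbf x)\le\kappa\sum_a\mathbb E[I_aG_a],\qquad G_a=\Psi_a+2\Theta_a\le13nT.\tag{8}$$

The quantity $G_a$ depends on $\mathbf x$ and the heights, but not on the slots.

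We first average over the heights. Let $\mathbf N_i=\{b\in\mathbf C:\xi_b>i\}$. For $i<m$, the events $\xi_a=i$ and $a\in\mathbf N_i$ have equal probability, and both are independent of $\mathbf N_i\setminus\{a\}$. By lemma 2(ii),

$$\mathbb E\sum_{a:\xi_a=i}\lambda_aD(a,g(a))=\mathbb E\sum_{a\in\mathbf N_i}\lambda_aD(a,\mathbf R\cup\mathbf N_i\setminus\{a\})\le4P_D.$$

For $i=m$, the same bound on the left side follows from lemma 2(ii) for singletons and $n2^{-m}\le1$. Using lemma 2(i) and $\sum_a\mathbb E\Psi_a\le2P_D$, we obtain

$$\sum_a\mathbb EG_a\le2P_D+2\big(1+4(m+1)\big)P_D\le20mP_D.\tag{9}$$

Next, fix all heights and all slots other than that of $a$. As its slot $s$ ranges over $1,\dots,t$, the observations form a chain

$$O_a(1)\subseteq O_a^+(1)\subseteq O_a(2)\subseteq\dots\subseteq O_a^+(t).$$

Given $\mathbf x$, the rejection probability for slot $s$ is the term $(1-r_i)_+$ of lemma 3 for the step from $O_a(s)$ to $O_a^+(s)$. Outside an event of probability $\sqrt h\,e^{-\Lambda/8}$, the squares of these probabilities sum to at most $\Lambda$, so their average is at most $\sqrt{\Lambda/t}$. Hence

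$$\mathbb E[I_aG_a]\le\sqrt{\Lambda/t}\;\mathbb EG_a+13nT\sqrt h\,e^{-\Lambda/8}.$$

Substituting this and (9) into (8) proves (iii). $\square$

*Proof of theorem 1.* Draw $\mathbf x\sim\mu$ and reveal its label on $\mathbf C_0$. Apply lemma 4 to the phases in order. In each application, use the law of the current labeling conditioned on the earlier part of the schedule, the first label, and all earlier variables $Y$. Let $\mathbf z$ be the final labeling, and let $\mathcal F_k$ record the pairs $(x_b,\tilde x_b)$ revealed up to stage $k$.

The labels of a phase are never changed by later phases, so $\mathbf z$ is staged. Property (i) gives its marginals. The inequalities of property (ii) telescope, and no conditional entropy remains at the end. Thus the staged entropy is at least $H(\mu)$.

Let $P_{\max}$ be the maximum of $P$ on the support of $\mu$. We may take $T\le(8n^2)^JP_{\max}$ in every application. With the parameters of Algorithm 1, each phase multiplies the expected pairwise energy by at most $1+\epsilon/(2J)$ and adds at most $\zeta P_{\max}/(3J)$. Since $e^{\epsilon/2}\le1+\epsilon\le2$, the energy bound follows.

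Finally, $K\le1+J(m+1)t$, where $J=O(\log^2n)$ and $\Lambda=O(\log^3(nh\kappa/\zeta))$. $\square$

## Appendix B: Proof of Theorem 2

We first relate rewards to entropy.

**Lemma 5.** *For a suitable $M=\operatorname{poly}(h,1/\eta)$, the following hold with probability at least $1-\eta$.*

1. *Every table satisfies $\Gamma(\tau)\le H(\mathbf p_\tau)+\eta$.*
2. *For every $\mathbf p\in\Delta$, there is a random table with $\mathbb E\,\mathbf p_\tau=\mathbf p$ and $\mathbb E\,\Gamma(\tau)\ge H(\mathbf p)-\eta$.*

*Proof.* For $\mathbf s\in\mathbb R^{\mathbf L}$, let

$$\phi(\mathbf s)=\log\sum_le^{s_l},\qquad\hat\phi(\mathbf s)=\frac1M\sum_j\max_l\big(\gamma_j(l)+s_l\big).$$

We claim that, with the stated probability, $|\hat\phi-\phi|\le\eta$ everywhere.

For fixed $\mathbf s$, max-stability shows that $\hat\phi(\mathbf s)-\phi(\mathbf s)$ is an average of $M$ independent centered Gumbel variables. By Bernstein's inequality, its absolute value exceeds $\eta/4$ with probability at most $2e^{-\Omega(M\eta^2)}$.

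With probability $1-\eta/2$, all $|\gamma_j(l)|$ are at most some $A=O(\log(Mh/\eta))$. By translation, assume that $\max_ls_l=0$. Raise every coordinate below $-A'$ to $-A'$, where $A'=2A+\log(4h/\eta)$. This leaves $\hat\phi$ unchanged and changes $\phi$ by at most $\eta/4$. Both functions are 1-Lipschitz in the maximum norm. A union bound over an $\eta/4$-net of $[-A',0]^h$ proves the claim.

Now use $H(\mathbf p)=\inf_{\mathbf s}(\phi(\mathbf s)-\langle\mathbf p,\mathbf s\rangle)$. Part (i) follows from $\Gamma(\tau)\le\hat\phi(\mathbf s)-\langle\mathbf p_\tau,\mathbf s\rangle$. For (ii), LP duality shows that the best reward of a fractional table with average $\mathbf p$ is $\inf_{\mathbf s}(\hat\phi(\mathbf s)-\langle\mathbf p,\mathbf s\rangle)\ge H(\mathbf p)-\eta$. Sample its entries. $\square$

For the rest of this appendix, fix vectors $\gamma_j$ satisfying lemma 5. A labeling of the lift gives each node at depth $k-1$ one table $\tau_a$ for each $a\in\mathbf S_k$. Its energy is computed recursively. A leaf has the energy of its selected labeling. An internal node has the average value of its children minus $\sum_a\Gamma(\tau_a)$.

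**Lemma 6.** *For a suitable $N=\operatorname{poly}(n,h,1/\eta)$ and any schedule, $\hat Q_1\ge\Phi(1)-3n\eta$ with probability at least $1-1/(100r)$.*

*Proof.* For a labeling $\mathbf u$ of the first $k$ stages, let $f_k(\mathbf u)=-\log\sum e^{-Q(\mathbf x)}$, where the sum is over its extensions $\mathbf x$. Then $f_0=\Phi(1)$ and $f_K=Q$.

Fix a node at depth $k-1$, a labeling $\mathbf u$ of the earlier stages, and tables $(\tau_a)_{a\in\mathbf S_k}$. The children select independent samples $\mathbf v_1,\dots,\mathbf v_N$ from the product $p$ of the laws $\mathbf p_{\tau_a}$. Put

$$Y_i=f_{k-1}(\mathbf u)-f_k(\mathbf u,\mathbf v_i)-\log p(\mathbf v_i).$$

Since $\mathbb Ee^{Y_i}\le1$, the average of the $Y_i$ exceeds $\eta$ with probability at most $e^{-N\eta}$. This requires no bound on the potentials.

Also $-\log p(\mathbf v_i)\in[0,n\log M]$. By Hoeffding's inequality, the average of these values is below $H(p)-\eta$ with probability at most $\exp(-2N\eta^2/(n\log M)^2)$.

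If neither event occurs, lemma 5(i) gives

$$\frac1N\sum_if_k(\mathbf u,\mathbf v_i)-\sum_{a\in\mathbf S_k}\Gamma(\tau_a)\ge f_{k-1}(\mathbf u)-3|\mathbf S_k|\eta.$$

As $K\le n$, there are at most $N^nh^{nM}$ choices of node, $\mathbf u$ and tables. A polynomial $N$ therefore suffices for a union bound. Induction from the leaves then bounds the energy of every labeling of the lift. $\square$

For the upper bound, we replace the sampled children by exact expectations. Given a schedule, set $V_K=U+BP$ and

$$V_{k-1}(\mathbf u)=\min_{(\tau_a)}\Big\{\mathbb E_{\mathbf j}\,V_k\big(\mathbf u,(\tau_a(j_a))_{a\in\mathbf S_k}\big)-\sum_{a\in\mathbf S_k}\Gamma(\tau_a)\Big\},\tag{10}$$

where the indices $j_a$ are independent and uniform.

**Lemma 7.** *Averaged over the schedule, $\mathbb EV_0\le\Phi((1+\epsilon)B)+(n+2)\eta$.*

*Proof.* Let $\mu^*$ be the Gibbs distribution for $\beta=(1+\epsilon)B$. Let $\omega(\mathbf x)$ be the largest term in the sum $P(\mathbf x)$. It takes at most $n^2h^2$ values. Let $\omega^*$ be the largest value whose probability under $\mu^*$ is at least $\eta/(n^2h^2)$.

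Let $\mu$ be $\mu^*$ conditioned on $\omega\le\omega^*$. This event has probability at least $1-\eta$, so

$$\mathbb E_\mu[U+\beta P]-H(\mu)=\Phi(\beta)-\log\mu^*(\omega\le\omega^*)\le\Phi(\beta)+2\eta.\tag{11}$$

On the support of $\mu$ we have $P\le n^2\omega^*$, while $\mathbb E_\mu P\ge\eta\omega^*/(n^2h^2)$. The choice of $\zeta$ thus gives $\zeta\max_{\operatorname{supp}\mu}P\le(\epsilon/2)\mathbb E_\mu P$. Theorem 1 supplies staged labelings with staged entropy at least $H(\mu)$ such that

$$\mathbb EU(\mathbf z)=\mathbb E_\mu U,\qquad\mathbb EP(\mathbf z)\le(1+\epsilon)\mathbb E_\mu P.$$

Condition on $\mathcal F_{k-1}$. In (10), use independent random tables from lemma 5(ii) for the conditional laws of the labels $z_a$, $a\in\mathbf S_k$. The selected entries have exactly the conditional joint law of these labels. Hence

$$\mathbb EV_{k-1}(\mathbf z_{<k})\le\mathbb EV_k(\mathbf z_{\le k})-\sum_{a\in\mathbf S_k}\big(H(z_a\mid\mathcal F_{k-1})-\eta\big).$$

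Sum over $k$, average over the schedule, and apply (11). $\square$

*Proof of theorem 2.* Label the lift from the root downward using minimizers of (10). The expected energy of this labeling, with weights multiplied by $B$, is $V_0$. Thus $\mathbb E\hat Q_B\le\mathbb EV_0$.

Let $Q_B^*=\min(U+BP)$. Lemma 5(i) gives $\hat Q_B\ge Q_B^*-n(\log h+\eta)$. Constant tables have reward at least $-\eta$ by lemma 5(ii), so $\hat Q_B\le Q_B^*+n\eta$. Hence $\hat Q_B$ lies in a fixed interval of length at most $nh-\eta$. By Markov's inequality, it is at most its mean plus $\eta$ with probability at least $\eta/(nh)$.

With probability at least $1-e^{-5}$, some repetition therefore has $\hat Q_B\le\Phi((1+\epsilon)B)+(n+3)\eta$. With probability at least $0.99$, every repetition satisfies lemma 6. Each value returned by the energy estimator lies between $\hat Q_1$ and $\hat Q_B$, so their minimum satisfies (2) with bound $(1+\epsilon)B$. Including lemma 5, the total failure probability is below $0.1$.

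A lift has size $\operatorname{poly}(n,h,M)\,N^K$. Theorem 1 and $\log N=O(\log(nh/\delta))$ give the stated complexity. $\square$

*Proof of corollary 2.* Theorem 2 gives one direction, since a composition of quasi-polynomials is quasi-polynomial. A randomized energy estimator is first amplified by taking medians.

Conversely, multiply all potentials by $s>0$. The resulting free energy, divided by $s$, is within $(n\log h)/s$ of $\min(U+\beta P)$. For rational data and rational $B$, both ends of (1) lie on a known grid whose spacing has polynomial bit length. Take $s$ sufficiently large, with polynomial bit length, run the free energy estimator with $\delta=1/2$, divide by $s$, and round to the nearest grid point. The result satisfies (1). $\square$

## Appendix C: Proof of Theorem 3

*Proof.* Take $B=F$. Define $\bar V_k$ by recursion (10) with table entries in $\Delta$. The reward is extended linearly, and

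$$\bar V_K(\mathbf y)=\sum_a\langle\theta_a,\mathbf y_a\rangle+F\sum_{(a,b)\in\mathbf E}w_{ab}\bar d(\mathbf y_a,\mathbf y_b).$$

Integral tables remain feasible, so $\bar V_0\le V_0$. The LP relaxation of a lift is this recursion with each expectation replaced by the average over the $N$ children.

The function $\bar V_K$ is Lipschitz with constant $\operatorname{poly}(n,h,F,W)$. Each $\bar V_k$ inherits this constant, because minimization and averaging preserve it. At a node, the earlier fractional labels and the tables range over a subset of a unit cube of dimension at most $nhM$.

Draw the selections for all $K$ lifts in advance. Apply Hoeffding's inequality on a net of this set at every node. For a suitable $N=\operatorname{poly}(n,h,F,W,1/\eta)$, with probability at least $1-\eta$, every average of $\bar V_k$ over children is within $\eta$ of its expectation, uniformly in the earlier labels and the tables.

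Let $\Omega$ consist of the schedule, the vectors $\gamma_j$ and these selections. Call it *good* if this event and the conclusions of lemma 5 hold. Fix a good $\Omega$.

By induction from the leaves, the LP value of each subtree is within $\eta$ times its depth of the corresponding $\bar V_k$. The root tables chosen at stage $k$ are therefore within $2n\eta$ of optimal in the fractional version of (10). Summing over the stages, and averaging over the copies chosen in step 2, gives

$$\mathbb E\Big[\bar V_K(\mathbf y)-\sum_a\Gamma(\tau_a)\Big]\le V_0+2n^2\eta.\tag{12}$$

The rounding map is independent of the fractional solution, so $\mathbb EQ(\mathbf x)\le\mathbb E\bar V_K(\mathbf y)$.

To bound the entropy, apply $\rho$ to every entry of each chosen root table. Given $\rho$ and the choices made in earlier stages, the output labels in $\mathbf S_k$ are independent with laws $\mathbf p_{\rho\circ\tau_a}$. The chain rule, lemma 5(i) and the preservation of marginals by $\rho$ give

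$$H(\mathbf x)\ge\sum_a\mathbb EH(\mathbf p_{\rho\circ\tau_a})\ge\sum_a\mathbb E\Gamma(\rho\circ\tau_a)-n\eta=\sum_a\mathbb E\Gamma(\tau_a)-n\eta.$$

Together with (12), this shows that $\mathbb EQ(\mathbf x)-H(\mathbf x)\le V_0+3n^2\eta$ for every good $\Omega$.

The remaining outcomes have probability at most $2\eta$. On them, the expected energy minus the entropy is at most $n^2W$. Moreover, $|V_0|\le n(W+h)$ whenever the conclusions of lemma 5 hold. Averaging over $\Omega$, and using concavity of entropy and lemma 7, we obtain

$$\mathbb E_\nu Q-H(\nu)\le\Phi((1+\epsilon)F)+O(n^2hW\eta).$$

Choose $\eta$ to be a sufficiently small constant multiple of $\delta/(n^2hW)$. The algorithm solves at most $n$ linear programs of size $\operatorname{poly}(n,h,M)N^K$, which gives the running time. Finally, the Kullback-Leibler divergence of $\nu$ from the Gibbs distribution equals $\mathbb E_\nu Q-H(\nu)-\Phi(1)$. $\square$
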